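# Lower Bounds for Branch-and-Cut on Mixed-Integer Linear Relaxations of a Fixed Nonlinear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to solve a mixed-integer nonlinear program (MINLP) is to split it into low-dimensional nonlinearities, relax each of them piecewise linearly, and solve the resulting mixed-integer linear program (MIP). The size of this MIP is a power of the inverse accuracy $1/\epsilon$ whose exponent does not depend on the number $k$ of nonlinearities. We prove that no such bound holds for the work of solving it. We give an explicit program with $k$ bilinear terms and allow any separate MIP model of each term in which $O(\epsilon^{-1/2})$ pieces cover each coordinate line, which is the usual order for accuracy $\epsilon$. For fixed $k$, every branch-and-cut proof of an $\epsilon$-accurate bound that uses disjunctions on the integer variables has size $\epsilon^{-\Omega(k^{1/3})}$. If the cuts have rank at most $\epsilon^{-1/4}$, the size is $\epsilon^{-\Omega(k)}$, and this order of the exponent is optimal. The bounds are unconditional and allow arbitrary real coefficients. They apply to adaptive longest-edge refinement and to models of logarithmic size.

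*Key words and phrases.* Mixed-Integer Nonlinear Programming, Piecewise Linear Relaxation, Branch-and-Cut, Split Cuts, Proof Complexity.

## 1. Introduction

MIP relaxations make the machinery of MIP solvers available for global optimization [11]. Burlacu, Geißler, and Schewe [6] refine such relaxations adaptively and bound their size. Since their bound deteriorates quickly with the dimension of the nonlinearities, they first reduce this dimension with expression graphs. They attribute their computational success largely to the strength of MIP solvers. Other work makes the MIPs smaller still, with logarithmically many binary variables [20] or, for quadratic terms, logarithmic total size [4, 5].

These results count variables and constraints. They leave open whether the approach removes the curse of dimensionality or passes it on to the MIP solver. Cutting planes are the reason this is unclear. Spatial branch-and-bound has to cover the nearly optimal points with small boxes, which causes the cluster problem [9]. A cut can act on many boxes at once and can be reused, and cuts can be exponentially more efficient than branching [2]. So one could hope that branch-and-cut certifies accuracy $\epsilon$ in $O(\epsilon^{-a})$ steps, with $a$ depending only on the dimension of the single nonlinearities.

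We show that this fails for the usual relaxations, even if all branching and cutting decisions are optimal. For each $n\ge10$ we define one program with $18n-8$ products. Suppose that each product is relaxed separately, and that $N$ pieces cover its graph whenever the first factor is fixed. Consider a branch-and-cut proof of an $\epsilon$-accurate bound, based on disjunctions on the integer variables. If it has size $S$ and cut rank $R$, then

$$S\ge \bigl(C(R+1)N\epsilon\bigr)^{-n/41}\qquad\text{and}\qquad S+N\ge \frac1C\,(N\epsilon)^{-\lfloor n^{1/3}/15\rfloor/10},$$

where $C$ depends only on $n$. These are Theorems 3.5 and 3.8. They are informative when $N$ is well below $1/\epsilon$, and in particular for second-order relaxations, where $N=O(\epsilon^{-1/2})$. We have not optimized the numerical constants.

Lower bounds for branch-and-cut are known for specific families of integer programs of growing dimension. Pudlák [16] treats Chvátal–Gomory cuts, Dash [8] split cuts, and Gläser and Pfetsch [13] general branching, all by monotone interpolation. Dadush and Tiwari [7] obtain an exponential bound for general branching without cuts on a compact mixed-integer program. In our setting the nonlinear program stays fixed, and the bound has to hold for all breakpoints, auxiliary variables, and encodings. We know of no earlier bound of this kind that allows cuts.

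Our program expresses an associative law. In a Boolean setting, Liew [15] recently showed that associativity of multiplication is hard for resolution, and notes that the case of cutting planes is open. Our argument relies on the continuous variables and does not settle that question.

The idea is to attach to each inequality a number that measures how much of the associative law it contains. This number is small for the constraints of the MIP, large for the final bound, and almost additive. For cuts of moderate rank this suffices. For arbitrary rank the errors may accumulate, and we control them by a discrete maximum principle. It borrows the idea of measuring sets of supporting slopes from the Aleksandrov–Bakelman–Pucci estimate [12, Chapter 9].

Section 2 defines the program, the relaxations, and the proofs. Section 3 establishes the lower bounds. Section 4 applies them to adaptive refinement and to logarithmic models, and Section 5 discusses their limits.

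## 2. Problem Statement and Proof System

Fix $n\ge10$ and put $K=4(2n-1)$. The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm.

Identify $j\in\{1,\dots,K\}$ with a pair $(i,l)\in\{1,\dots,2n-1\}\times\{1,2,3,4\}$ and set
$$a_j=(1,i,\dots,i^{n-1})^\top,\qquad b_j=(1,li,\dots,(li)^{n-1})^\top .$$
We study the program

$$\begin{aligned}
\min\ \ & f=\sum_{i=1}^n (r_i-t_i)\\
& p_j=(a_j^\top\xi)\cdot y_j,\qquad q_j=(b_j^\top\zeta)\cdot y_j && \text{for } j=1,\dots,K,\\
& u=\sum_{j}p_jb_j,\qquad v=\sum_j q_ja_j,\\
& r_i=\zeta_i\cdot u_i,\qquad t_i=\xi_i\cdot v_i && \text{for } i=1,\dots,n,\\
& \xi,\zeta\in[1,2]^n,\quad y\in[0,1]^K .
\end{aligned}\tag{P}$$

It contains $k=2K+2n=18n-8$ products, each marked by a dot between its *first* and its *second* factor. The factors range over the intervals given by interval arithmetic.

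Both $\sum_i r_i$ and $\sum_i t_i$ equal $\sum_j(a_j^\top\xi)(b_j^\top\zeta)y_j$. Hence $f=0$ on the feasible set. The same computation shows that

$$|f|\le C\eta\quad\text{if the linear constraints hold and each product is violated by at most }\eta. \tag{1}$$

### 2.1. MIP Relaxations

**Definition 2.1.** A *model* of a product $x_3=x_1\cdot x_2$ is a polytope in $x_1,x_2,x_3$ and auxiliary variables $w$, some of the latter integer, such that every point of the graph of the product extends to a mixed-integer point of the polytope. A *piece* is obtained by fixing the integer variables and projecting onto $(x_1,x_2,x_3)$. The model has *resolution at most $N$* if, for every fixed $x_1$, the segment of all points $(x_1,x_2,x_1x_2)$ is covered by $N$ pieces.

An *MIP relaxation $\Pi$ of resolution at most $N$* replaces each product in (P) by such a model with its own auxiliary variables. The number of auxiliary variables and constraints is unrestricted.

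For a relaxation on a triangulation, in an incremental, convex combination, or logarithmic model, the resolution is at most the largest number of triangles met by a line. The definition also covers univariate reformulations. If we write $4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2$ and relax both squares on $N$ intervals, the resolution is at most $2N$.

### 2.2. Branch-and-Cut Proofs

We use a variant of the framework in [3]. A *disjunction* is a finite family of polyhedra, its *terms*, that are described in the integer variables alone and together contain all feasible points of $\Pi$. Variable disjunctions and general splits are examples. A single term is allowed, so every valid inequality in the integer variables is available in one step.

**Definition 2.2.** Let $\epsilon>0$. An *$\epsilon$-proof* for $\Pi$ is a finite rooted tree of polytopes. The root is the LP relaxation of $\Pi$ together with the cutoff $-f-\epsilon\ge0$, and all leaves are empty. Each inner node $P$ uses a disjunction $(D_l)_l$ in one of two ways.

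- It *branches*, and its children are the sets $P\cap D_l$.
- It *cuts*, and its child is $P\cap\{g\ge0\}$, where the affine function $g$ is nonnegative on every $P\cap D_l$.

The *size* $S$ is the number of nodes plus the total number of terms in the disjunctions used for cuts.

A branch-and-cut run of this type that establishes a dual bound above $-\epsilon$ yields an $\epsilon$-proof. The admissible cuts include Gomory mixed-integer cuts, mixed-integer rounding cuts, and lift-and-project cuts.

We regard Farkas *certificates* as part of the proof. For each cut $g$ and each term $D_l$, a certificate writes $g$ as a nonnegative combination of the constant $1$ and the constraints of $P$ and $D_l$. For each leaf, it writes $-1$ in terms of the constraints of the leaf. Certificates exist because all variables are bounded, and there are at most $S$ of them.

The *rank* of a cut is one plus the largest rank of a cut used in its certificates, or one if none is used. The rank $R$ of the proof is the largest rank of a cut, or zero if there are no cuts. Clearly $R+1\le S$.

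## 3. Theoretical Results

Throughout this section, $\Pi$ has resolution at most $N$, and we fix an $\epsilon$-proof of size $S$ and rank $R$. We first restrict the proof to small families of feasible points. We then treat moderate rank, prove the maximum principle, and finally treat arbitrary rank.

### 3.1. Local Structure of a Proof

For $M\in\mathbb R^{n\times n}$, let $\mathcal A(M)=(a_j^\top Mb_j)_{j}\in\mathbb R^K$. The choice of $a_j$ and $b_j$ and the next lemma follow the constructions of Roth [19] and of Forbes and Shpilka [10].

**Lemma 3.1.** *If $M$ has rank at most four, then $|M|\le C|\mathcal A(M)|$.*

*Proof.* The matrices of rank at most four form a closed cone. It therefore suffices to show that $M\ne0$ and $\mathcal A(M)=0$ force rank at least five. Index rows and columns from zero. For $l=1,\dots,4$, the polynomial $\sum_{p,q}M_{pq}l^qx^{p+q}$ has degree at most $2n-2$ and $2n-1$ roots. Hence $\sum_{p+q=d}M_{pq}l^q=0$ for all $d$ and these four values of $l$.

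Take the largest $d$ for which the antidiagonal $p+q=d$ is nonzero. By Descartes' rule of signs, it has at least five nonzero entries. Their rows and columns form a nonsingular triangular submatrix. □

Consider a product and fix its first factor. We can partition the range of the second factor into at most $N$ intervals, over each of which the graph lies in one piece. We call their at most $N+1$ endpoints *breakpoints*. By interpolating between the endpoints, we choose on each interval an affine extension of the graph into the model with constant integer variables. We call this the *lift*. Derivatives along the lift are taken with respect to the second factor, on the interval containing the given point, and are zero on degenerate intervals.

For $\omega=(\xi,\zeta)$ and $y$, the equations of (P) and the lifts determine a feasible point $X_\omega(y)$ of $\Pi$. For $Q\in\mathbb N$, let $G=\{1+1/Q,\,1+2/Q,\dots,2\}^n$.

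**Lemma 3.2.** *Let $Q\ge CN$. There are $h\ge1/(CN)$ and $y^0\in\{1/Q,\dots,1\}^K$ such that at least three quarters of all $\omega\in G^2$ are* regular *in the following sense. At $X_\omega(y^0)$, every second factor has distance more than $h$ from its breakpoints. Moreover, $X_\omega$ is defined and affine on the ball $|y-y^0|\le h$, with constant integer part.*

*Proof.* For fixed $\omega$, the first factors are fixed. Each second factor is a linear form in $y$ that has norm at most some $C_1\ge1$ and a coefficient of at least one. For a uniformly random $y^0$, it lies within $C_1h$ of a breakpoint with probability at most $(N+1)(2C_1h+1/Q)$. For $h=1/(CN)$ and $Q\ge CN$, this is at most $1/(4k)$. If none of these $k$ events occurs, then $\omega$ is regular. Averaging over $\omega$ gives a suitable $y^0$. □

Fix $y^0$. For an affine function $g$ of the variables of $\Pi$ and any $\omega\in G^2$, we define four vectors by differentiating parts of $g$ along the lifts at $X_\omega(y^0)$:

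- $\alpha_g(\xi)_j$ comes from the terms in $y_j$, $p_j$, and the auxiliary variables of $p_j$;
- $\gamma_g(\zeta)_j$ comes from the terms in $q_j$ and its auxiliary variables;
- $\beta_g(\omega)_i$ comes from the terms in $u_i$, $r_i$, and the auxiliary variables of $r_i$;
- $\delta_g(\omega)_i$ comes from the terms in $v_i$, $t_i$, and the auxiliary variables of $t_i$.

It is essential that $\alpha_g$ does not depend on $\zeta$ and that $\gamma_g$ does not depend on $\xi$. Put

$$e_g(\omega)=\alpha_g(\xi)+\gamma_g(\zeta)+\mathcal A\bigl(\xi\beta_g(\omega)^\top+\delta_g(\omega)\zeta^\top\bigr). \tag{2}$$

All these vectors are linear in $g$ and vanish for constant $g$. For regular $\omega$, the chain rule shows that $e_g(\omega)$ is the gradient of $g\circ X_\omega$ at $y^0$. For the objective we have $\beta_f=\zeta$ and $e_f=0$. We omit $\omega$ when it is fixed.

**Lemma 3.3.** *The proof determines a set $\mathcal L$ of at most $S^2$ affine functions and a set $\mathcal M\subset\mathbb R^n$ of at most $S$ vectors with the following property. For every regular $\omega$ there are $g_1,\dots,g_m\in\mathcal L$ with $m\le S^2$, and numbers $\ell_i>0$ and $\mu_i\ge0$, such that:*

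*(D1) $|e_{g_i}|\le \ell_i/h$ for all $i$.*

*(D2) Each index $i$ is a* source *or a* sum. *For a source, $|\beta_{g_i}+\mu_i\zeta-\lambda|\le\ell_i/h$ for some $\lambda\in\mathcal M$. For a sum, there are $i',i''<i$ and $c',c''>0$ with*
$$(g_i,\ell_i,\mu_i)=c'(g_{i'},\ell_{i'},\mu_{i'})+c''(g_{i''},\ell_{i''},\mu_{i''}).$$

*(D3) $g_m=-1$ and $\ell_m\le\epsilon\mu_m$.*

*(D4) Every chain of sums ending in $m$ has length at most $(R+1)\lceil\log_2S\rceil$.*

*Proof.* In each certificate, collect everything except the earlier cuts into one summand
$$H=H^=+H^++\mu(-f-\epsilon).$$
Here $H^=$ combines the equations defining $u$ and $v$. The function $H^+$ is a nonnegative combination of the constant $1$, the other constraints of $\Pi$, and inequalities from terms of disjunctions. We count the equations within a model as pairs of inequalities.

The certificate now has at most $S$ summands, which we add along a balanced binary tree. Let $\mathcal L$ contain all functions $H$ and all resulting sums. Let $\mathcal M$ contain, for each $H$, the coefficient vector $\lambda$ of $u$ in $H^=$.

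Let $\omega$ be regular and $X^0=X_\omega(y^0)$. Follow a path from the root to a leaf, selecting in every disjunction a term that contains $X^0$. The selected certificates, followed by that of the leaf, give a sequence $g_1,\dots,g_m=-1$ that satisfies (D4). Its sources are the functions $H$. For these we set $\mu_i=\mu$ and $\ell_i=H^+(X^0)+\eta$, with a small $\eta>0$. For sums we define $\ell_i$ and $\mu_i$ by (D2).

For a source, $H^+\circ X_\omega$ is affine and nonnegative on the ball $|y-y^0|\le h$, while $H^=\circ X_\omega$ and $f\circ X_\omega$ vanish. This gives (D1) for sources, and it follows for sums by induction.

Next, let $g\ge0$ be a constraint of the model of one of the products $r_i$. Along the lift, $g$ is affine and nonnegative within distance $h$ of the current value of $u_i$. Thus $|\beta_g|\le g(X^0)/h$. All other inequalities in $H^+$ have $\beta=0$, since the integer variables are locally constant along the lifts. Together with $\beta_{H^=}=\lambda$ and $\beta_f=\zeta$, this gives (D2).

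Finally, $\ell_i=g_i(X^0)+\epsilon\mu_i+O(\eta)$ holds for sources and hence for all $i$. Since $g_m=-1$, we obtain (D3) for small $\eta$. □

### 3.2. Proofs of Moderate Rank

The next lemma shows that, up to an error proportional to $|e_g|$, the vector $\beta_g$ is a multiple $\theta(g)\zeta$ plus a vector from a short list that does not depend on $\zeta$. A typical $\zeta$ is far from the span of any few vectors of the list. This makes $\theta$ almost linear.

**Lemma 3.4.** *Let $\mathcal G$ be a set of at most $U$ affine functions, where $U\ge S$. There is $\Lambda=CU^{20/n}$ such that, if $Q\ge\Lambda$, the following holds for some regular $\omega$ and some $\theta\colon\mathcal G\to\mathbb R$. For all $g_1,\dots,g_4\in\mathcal G$, all $c_1,\dots,c_4,\mu\in\mathbb R$, and all $\lambda\in\mathcal M\cup\{0\}$,*

$$\Bigl|\sum_i c_i\theta(g_i)+\mu\Bigr|\le\Lambda\Bigl(\Bigl|\sum_ic_i\beta_{g_i}+\mu\zeta-\lambda\Bigr|+\sum_i|c_i|\,|e_{g_i}|\Bigr). \tag{3}$$

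*Proof.* Fix $g$ and nonparallel $\xi,\xi'\in G$. By (2),
$$e_g(\xi,\zeta)-e_g(\xi',\zeta)=\alpha_g(\xi)-\alpha_g(\xi')+\mathcal A(M(\zeta)), \tag{4}$$
where
$$M(\zeta)=\xi\beta_g(\xi,\zeta)^\top-\xi'\beta_g(\xi',\zeta)^\top+\bigl(\delta_g(\xi,\zeta)-\delta_g(\xi',\zeta)\bigr)\zeta^\top .$$
Let $\zeta_0\in G$ minimize the norm of (4). The matrix $M(\zeta)-M(\zeta_0)$ has rank at most four. So Lemma 3.1 gives, for every $\zeta\in G$,
$$|M(\zeta)-M(\zeta_0)|\le C\,|e_g(\xi,\zeta)-e_g(\xi',\zeta)|.$$

Choose $z$ with $z^\top\xi=1$, $z^\top\xi'=0$, and $|z|=1/\operatorname{dist}(\xi,\mathbb R\xi')$. Then $M(\zeta)^\top z\in\beta_g(\xi,\zeta)+\mathbb R\zeta$. The vector $\bar\beta(g,\xi,\xi')=M(\zeta_0)^\top z$ does not depend on $\zeta$, and for every $\zeta$ there is $\theta\in\mathbb R$ with

$$\bigl|\beta_g(\xi,\zeta)-\bar\beta(g,\xi,\xi')-\theta\zeta\bigr|\le C\,\frac{|e_g(\xi,\zeta)|+|e_g(\xi',\zeta)|}{\operatorname{dist}(\xi,\mathbb R\xi')}. \tag{5}$$

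For parallel $\xi,\xi'$ we set $\bar\beta=0$.

Now draw $\zeta,\xi,\xi^1,\dots,\xi^{10U}$ independently and uniformly from $G$. By comparing volumes, a random point of $G$ lies within distance $\rho\ge1/Q$ of a given $d$-dimensional subspace with probability at most $C\rho^{n-d}$. Put $\rho_1=U^{-2/n}/C_2$ and $\rho_2=U^{-18/n}/C_2$ with a large constant $C_2$. Both are at least $1/Q$ if the constant in $\Lambda$ is large enough. Each of the following events has probability at most $1/10$.

1. For some $g\in\mathcal G$, we have $|e_g(\xi,\zeta)|<|e_g(\xi^l,\zeta)|$ for all $l$. By symmetry, the probability is at most $U/(10U+1)$.
2. For some $l$, we have $\operatorname{dist}(\xi,\mathbb R\xi^l)\le\rho_1$. The probability is at most $CU\rho_1^{n-1}$.
3. The point $\zeta$ lies within $\rho_2$ of the span of four vectors $\bar\beta(g,\xi,\xi^l)$ and one vector of $\mathcal M\cup\{0\}$. There are at most $CU^9$ such spans, and they do not depend on $\zeta$. The probability is at most $CU^9\rho_2^{n-5}$, and $18(n-5)/n\ge9$.

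Hence there is an outcome in which $\omega=(\xi,\zeta)$ is regular and none of these events occurs. For each $g$, choose $l$ with $|e_g(\xi^l,\zeta)|\le|e_g(\omega)|$. Then (5) provides $\bar\beta_g$ and $\theta(g)$ with $|\beta_g-\bar\beta_g-\theta(g)\zeta|\le C|e_g|/\rho_1$. Since the third event does not occur,

$$\rho_2\Bigl|\sum_ic_i\theta(g_i)+\mu\Bigr|\le\Bigl|\sum_ic_i\bigl(\bar\beta_{g_i}+\theta(g_i)\zeta\bigr)+\mu\zeta-\lambda\Bigr|.$$

This yields (3) with $\Lambda=C/(\rho_1\rho_2)$. □

By (3), $\theta$ vanishes on constant functions.

**Theorem 3.5.** *Every $\epsilon$-proof of size $S$ and rank $R$ for an MIP relaxation of (P) of resolution at most $N$ satisfies*
$$S\ge\bigl(C(R+1)N\epsilon\bigr)^{-n/41}.$$
*In particular, $S\ge(CN\epsilon)^{-n/(n+41)}$ for every rank.*

*Proof.* Take $Q$ large and apply Lemma 3.4 with $\mathcal G=\mathcal L$ and $U=S^2$. Consider the sequence of Lemma 3.3 for the resulting $\omega$, and put $\Theta_i=\theta(g_i)+\mu_i$. By (3), (D1), and (D2), sources and sums satisfy
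$$|\Theta_i|\le2\Lambda\ell_i/h\qquad\text{and}\qquad|\Theta_i-c'\Theta_{i'}-c''\Theta_{i''}|\le2\Lambda\ell_i/h,$$
respectively. By induction, $\Theta_i\le2(d+1)\Lambda\ell_i/h$ if all chains of sums ending in $i$ have length at most $d$.

By (D3), $\Theta_m=\mu_m\ge\ell_m/\epsilon$. With (D4) we get
$$h\le2\bigl((R+1)\lceil\log_2S\rceil+1\bigr)\Lambda\epsilon\le C(R+1)S^{41/n}\epsilon .$$
Both claims follow from $h\ge1/(CN)$ and $R+1\le S$. □

### 3.3. A Discrete Maximum Principle

The preceding proof loses an error term at every level of the derivation. If the rank is comparable to the size, it cannot give an exponent of $1/(N\epsilon)$ above one. The next lemma shows that the accumulated error is only a small power of the length, provided that $\theta$ is almost linear on larger sets of inequalities. The lemma does not refer to (P).

**Lemma 3.6.** *Let $J,K\in\mathbb N$, and let $T$ be sufficiently large in terms of $J$ and $K$. Put $W=T^{1/J}$, $\tau=T^{-4}$, and $s=12J^2$. Let $e_1,\dots,e_m\in\mathbb R^K$ have norm at most one, where $m\le T$. Suppose that each index $i$ is either a source, or a sum with*
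$$e_i=\pi_ie_{i'}+(1-\pi_i)e_{i''},\qquad i',i''<i,\quad\pi_i\in[0,1].$$
*For every set $I$ of at most $s$ indices, let $\theta_I\colon I\to\mathbb R$ be given such that:*

*(M1) If $I\subset I'$, there is $Z$ with $|Z|\le W$ and $|\theta_{I'}(i)-\theta_I(i)-Z^\top e_i|\le\tau$ for all $i\in I$.*

*(M2) If $i$ is a sum and $I=\{i,i',i''\}$, then $\theta_I(i)-\pi_i\theta_I(i')-(1-\pi_i)\theta_I(i'')\le\tau$.*

*(M3) If $i$ is a source, then $\theta_{\{i\}}(i)\le W$.*

*Then $\theta_{\{m\}}(m)\le3W^5$.*

*Proof.* In this proof, constants depend on $J$ and $K$, and $W$ is large compared with them. Subtract $i/T$ from every $\theta_I(i)$. This preserves (M1) and (M3), improves the bound in (M2) to $\tau-1/T$, and changes $\theta_{\{m\}}(m)$ by at most one.

A *chart of level $a$* on $I$ is a function $i\mapsto\theta_I(i)+Z^\top e_i$ with $|Z|\le aW$. Let $I\subset I'$. By (M1), a chart of level $a$ on either set agrees on $I$, up to $\tau$, with a chart of level $a+1$ on the other.

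For $\varphi\colon\{1,\dots,m\}\to\mathbb R$ and $Y\in\mathbb R^K$, define
$$F(Y)=\max_i\bigl(\varphi(i)-Y^\top e_i\bigr),\qquad\Gamma_i(Y)=F(Y)-\varphi(i)+Y^\top e_i\ge0 .$$
We construct functions $\varphi$ that are increasingly close to charts at the indices with small gap $\Gamma_i$.

**Claim.** For $j=0,\dots,J+3$ and $d=W^{3-j}$, there are a function $\varphi$ and an ellipsoid $E\subset\{|Y|\le W^5\}$ of volume at least $W^{5K}/(CT^j)$ with the following property. For every $Y\in E$ and every $I$ with $|I|\le s/2$, some chart $\chi$ of level $2j$ on $I$ satisfies

$$|\varphi(i)-\chi(i)|\le(\Gamma_i(Y)+d)/W\qquad\text{for all }i\in I. \tag{6}$$

For $j=0$, take the whole ball, $\varphi(i)=\theta_{\{i\}}(i)$, and $\chi=\theta_I$. Now assume the claim for some $j\le J+2$. Note that $\tau\le d/W^3$.

*Step 1: a large set of slopes.* The at most $T$ convex sets $\{Y\in E:\Gamma_i(Y)=0\}$ cover $E$. Let $i^*$ be the index of one with largest volume. By John's theorem, it contains an ellipsoid $E^*$ of volume at least $W^{5K}/(CT^{j+1})$. Let $Y^*$ be its center, and put $\nu_i=\Gamma_i(Y^*)+d$.

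Let $P$ be the orthogonal projection onto the span of the semi-axes of $E^*$ that are shorter than $W^4$. No semi-axis is longer than $W^5$. Hence $W^{\operatorname{rank}P}\le CT^{J+3}$, and so $\operatorname{rank}P\le J(J+3)$.

On $E^*$, the function $\Gamma_i$ is nonnegative and affine with gradient $e_i-e_{i^*}$. Therefore
$$|(\mathrm{Id}-P)(e_i-e_{i^*})|\le\nu_i/W^4. \tag{7}$$

*Step 2: reference indices.* Among the vectors $(1,Pe_i)/\nu_i$, choose a basis of their span that has maximal volume, that is, a barycentric spanner [1]. Its index set $B$ satisfies $|B|\le J(J+3)+1\le s/2-1$. By Cramer's rule, there are numbers $c_{il}$ with
$$\sum_{l\in B}c_{il}=1,\qquad Pe_i=\sum_{l\in B}c_{il}Pe_l,\qquad|c_{il}|\le\nu_i/\nu_l .$$
Together with (7), this gives $|e_i-\sum_lc_{il}e_l|\le C\nu_i/W^4$.

Write $\Delta_i\chi=\chi(i)-\sum_{l\in B}c_{il}\chi(l)$. If $\chi$ is a chart of level at most $C$ on a superset of $B\cup\{i\}$, then (M1) yields

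$$|\Delta_i\chi-\Delta_i\theta_{B\cup\{i\}}|\le CW\,\frac{\nu_i}{W^4}+C\tau\,\frac{\nu_i}{d}\le C\,\frac{\nu_i}{W^3}. \tag{8}$$

*Step 3: the new function.* By (6) at $Y^*$, there is a chart $\psi$ of level $2j$ on $B$ with $|\psi(l)-\varphi(l)|\le\nu_l/W$. Define
$$\varphi'(i)=\Delta_i\theta_{B\cup\{i\}}+\sum_{l\in B}c_{il}\psi(l).$$
For every chart $\chi$ as in (8), we obtain

$$|\varphi'(i)-\chi(i)|\le C\,\frac{\nu_i}{W^3}+\sum_{l\in B}\frac{\nu_i}{\nu_l}\,|\psi(l)-\chi(l)|. \tag{9}$$

We use (9) twice. First, let $|I|\le s/2$. Take a chart of level $2j+1$ on $B\cup I$ that agrees with $\psi$ on $B$ up to $\tau$, apply (9), and pass to $I$. This gives a chart $\chi'$ of level $2j+2$ on $I$ with
$$|\varphi'(i)-\chi'(i)|\le C\nu_i/W^3\qquad\text{for all }i\in I. \tag{10}$$
Second, take the chart on $B\cup\{i\}$ provided by (6) at $Y^*$. It differs from $\psi(l)$ by at most $2\nu_l/W$ for $l\in B$. Hence
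$$|\varphi'(i)-\varphi(i)|\le C\nu_i/W\le\nu_i/8 .$$

Let $E'$ be $E^*$ shrunk by the factor $1/2$ about $Y^*$. For $Y\in E'$ we have $\Gamma_i(Y)\ge\Gamma_i(Y^*)/2$. Comparing $i$ with $i^*$ and using $\nu_{i^*}=d$, we see that the gaps of $\varphi'$ satisfy
$$\Gamma'_i(Y)\ge(\nu_i-d)/2-\nu_i/8-d/8 .$$
Thus $\nu_i\le3(\Gamma_i'(Y)+d)$, and the right-hand side of (10) is at most $(\Gamma'_i(Y)+d/W)/W$. So $\varphi'$ and $E'$ satisfy the claim for $j+1$.

*Step 4: the maximum is attained at a source.* Take $j=J+3$, so that $d=1/T$. Fix $Y\in E$ and an index $i$ with $\Gamma_i(Y)=0$. Suppose that $i$ is a sum, and put
$$\bar\Gamma=\pi_i\Gamma_{i'}(Y)+(1-\pi_i)\Gamma_{i''}(Y)=\varphi(i)-\pi_i\varphi(i')-(1-\pi_i)\varphi(i'').$$
The improved bound in (M2) holds for every chart on $\{i,i',i''\}$, because the linear terms cancel. So (6) gives
$$\bar\Gamma\le\tau-1/T+(\bar\Gamma+2/T)/W,$$
which contradicts $\bar\Gamma\ge0$.

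Hence $i$ is a source. By (M3) and (6), $\varphi(i)\le CW$, and so $F(Y)\le W^5+CW$. Finally, (6) for $I=\{m\}$ gives
$$\theta_{\{m\}}(m)\le\varphi(m)+\Gamma_m(Y)+CW=F(Y)+Y^\top e_m+CW\le2W^5+CW .$$
Undoing the initial shift proves the lemma. □

### 3.4. Proofs of Arbitrary Rank

To construct the functions $\theta_I$, we apply Lemma 3.4 to sparse integer combinations of normalized inequalities. The coefficients of the proof are unrestricted, so we must first bound the number of normalizations. We use an argument due to Goemans; see [17].

**Lemma 3.7.** *Let $Q\ge C$. For every affine function $g$, the nonzero values of $|e_g(\omega)|_\infty$ with $\omega\in G^2$ meet at most $Q^4$ of the intervals $(2^{a-1},2^a]$, $a\in\mathbb Z$.*

*Proof.* The first factors lie in $Q^{-1}\mathbb Z$, the second factors lie in $Q^{-2}\mathbb Z$, and all are bounded. Each entry of $\alpha_g,\beta_g,\gamma_g,\delta_g$ depends only on the two factors of one product. So these entries take $d\le CQ^3$ values in total, which we collect in a vector $x\in\mathbb R^d$. By (2), $Q|e_g(\omega)|_\infty=z^\top x$ for an integer vector $z$ with $|z|_\infty\le CQ$.

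Selecting every second interval that is met gives such vectors $z_1,\dots,z_q$ with $z_l^\top x\ge2z_{l+1}^\top x>0$. The system $(z_l-2z_{l+1})^\top x'\ge0$ for $l<q$, $z_q^\top x'\ge1$, is therefore feasible. By Cramer's rule it has a solution with $|x'|_\infty\le(CdQ)^d$. Then $2^{q-1}\le z_1^\top x'\le(CdQ)^{d+1}$, and so $2q\le CQ^3\log Q\le Q^4$. □

We also need reduced lattice bases. For every norm on $\mathbb R^d$, the lattice $\mathbb Z^d$ has a basis $z^1,\dots,z^d$ such that

$$\sum_l|c_l|\,\|z^l\|\le C_d\Bigl\|\sum_lc_lz^l\Bigr\|\qquad\text{for all }c\in\mathbb R^d, \tag{11}$$

where $C_d$ depends only on $d$. For Euclidean norms this follows from the bounded orthogonality defect of a reduced basis [14] and Cramer's rule. John's theorem extends it to all norms.

**Theorem 3.8.** *Let $J=\lfloor n^{1/3}/15\rfloor$. Every $\epsilon$-proof of size $S$, of any rank, for an MIP relaxation of (P) of resolution at most $N$ satisfies*
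$$S+N\ge\frac1C\,(N\epsilon)^{-J/10}.$$

*Proof.* We may assume $J\ge1$. Put $Q=T=C_3(S+N)^2$ with a sufficiently large integer $C_3$ depending only on $n$. Let $W$, $\tau$, and $s$ be as in Lemma 3.6. Fix $y^0$, and fix a sequence as in Lemma 3.3 for every regular $\omega$. Let $\sigma_0>0$ be smaller than all the finitely many numbers $\ell_i/h$ in these sequences.

*Step 1: the family $\mathcal G$.* The *scale* of $g\in\mathcal L$ at $\omega$ is $\sigma_0$ if $e_g(\omega)=0$. Otherwise it is the power of two $\sigma$ with $\sigma/2<|e_g(\omega)|_\infty\le\sigma$. By Lemma 3.7, at most $T^6$ functions $g/\sigma$ arise in this way.

Let $\mathcal G$ consist of all combinations of $s$ such functions, with repetitions allowed and with integer coefficients of absolute value at most $T^7$. Then $|\mathcal G|\le U:=T^{14s}$, and Lemma 3.4 has
$$\Lambda=CT^{3360J^2/n}.$$
Since $n\ge3375J^3$, the exponent is less than $1/J$. By the choice of $C_3$, we thus have $C\Lambda\le W\le Q$ for each of the constants $C$ below.

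Take $\omega$ and $\theta$ from Lemma 3.4. For the sequence belonging to $\omega$, let $\sigma_i$ be the scale of $g_i$, and put
$$\hat g_i=g_i/\sigma_i,\qquad\kappa_i=h\sigma_i/\ell_i .$$
Then $|e_{\hat g_i}|\le C$, and (D1) gives $0<\kappa_i\le2$.

*Step 2: linear functionals.* For $|I|\le s$ and $z\in\mathbb R^I$, put
$$g[z]=\sum_{i\in I}z_i\hat g_i,\qquad\|z\|=|e_{g[z]}|+T^{-5}|z|_1 .$$
Choose a basis $(z^l)$ of $\mathbb Z^I$ that satisfies (11) for this norm. The unit vectors $\mathbf 1_i$ have norm at most $C$, and each $z^l$ has a nonzero integer coefficient in the expansion of one of them. Hence $\|z^l\|\le C$, and $g[z^l]\in\mathcal G$. Let $\Theta_I$ be the linear functional on $\mathbb R^I$ with $\Theta_I(z^l)=\theta(g[z^l])$. Then

$$|\Theta_I(z)-\theta(g[z])|\le C\Lambda\|z\|\qquad\text{for all }z\in\mathbb Z^I\text{ with }\|z\|\le T. \tag{12}$$

Indeed, write $z=\sum_lc_lz^l$. By (11), the summands and the partial sums have norm at most $C\|z\|$. Their entries are therefore integers of absolute value at most $CT^6\le T^7$. Applying (3) with $\mu=0$ and $\lambda=0$ to each of the at most $s$ additions gives (12).

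*Step 3: the hypotheses of Lemma 3.6.* Define
$$e_i=\frac{h\,e_{g_i}}{\ell_i}=\kappa_ie_{\hat g_i},\qquad\theta_I(i)=\kappa_i\Theta_I(\mathbf 1_i)+\frac{h\mu_i}{\ell_i},$$
and, for sums, $\pi_i=c'\ell_{i'}/\ell_i$. By (D1) and (D2), the vectors $e_i$ are as required.

For (M1), let $I\subset I'$. Apply (12) for $I'$ to the basis of $\mathbb Z^I$, and then use (11). This gives $|\Theta_{I'}(z)-\Theta_I(z)|\le C\Lambda\|z\|$ for all $z\in\mathbb R^I$. By the Hahn–Banach theorem,
$$\Theta_{I'}(z)-\Theta_I(z)=Z^\top e_{g[z]}+x^\top z$$
for some $Z$ and $x$ with $|Z|\le C\Lambda$ and $|x|_\infty\le C\Lambda T^{-5}$. Taking $z=\kappa_i\mathbf 1_i$ proves (M1).

For (M2), let $I=\{i,i',i''\}$ and
$$z=\kappa_i\mathbf 1_i-\pi_i\kappa_{i'}\mathbf 1_{i'}-(1-\pi_i)\kappa_{i''}\mathbf 1_{i''}.$$
By (D2), we have $g[z]=0$, and the expression in (M2) equals $\Theta_I(z)$. Write $T^5z=z^*+z'$ with $z^*\in\mathbb Z^I$ and $|z'|_\infty\le1$. Since $\|T^5z\|=|z|_1\le4$, we have $\|z^*\|\le C$.

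The relation $g[z^*]+\sum_lz'_l\hat g_l=0$ has at most four terms. So (3) gives $|\theta(g[z^*])+\sum_lz_l'\theta(\hat g_l)|\le C\Lambda$. By (12), it follows that $|\Theta_I(z)|\le C\Lambda T^{-5}\le\tau$.

For (M3), let $i$ be a source. Apply (3) to the single function $\hat g_i$ with coefficient $\sigma_i$, with $\mu=\mu_i$, and with $\lambda$ from (D2). This gives $|\sigma_i\theta(\hat g_i)+\mu_i|\le2\Lambda\ell_i/h$. Multiplying by $h/\ell_i$ and using (12), we get $\theta_{\{i\}}(i)\le C\Lambda\le W$.

*Step 4: conclusion.* The function $\hat g_m$ is constant, so $\theta(\hat g_m)=0$. By (12) and (D3), $\theta_{\{m\}}(m)\ge h/\epsilon-W$. Lemma 3.6 now yields
$$\frac1{CN\epsilon}\le\frac h\epsilon\le4W^5\le C(S+N)^{10/J}. \qquad\square$$

## 4. Application: Adaptive and Logarithmic Relaxations

In this section $n$ is fixed and the accuracy tends to zero. We begin with the resolution of second-order relaxations.

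**Corollary 4.1.** *There is an absolute constant $c_0>0$ with the following property. For MIP relaxations of (P) of resolution $O(\epsilon^{-1/2})$, every $\epsilon$-proof has size $\Omega(\epsilon^{-c_0n^{1/3}})$. Every $\epsilon$-proof of rank $O(\epsilon^{-1/4})$ has size $\Omega(\epsilon^{-n/164})$.*

*Proof.* We have $N\epsilon=O(\epsilon^{1/2})$, so the second claim follows from Theorem 3.5. If $J>10$, then Theorem 3.8 gives $S=\Omega(\epsilon^{-J/20})$, because $N$ is of smaller order. For the finitely many other values of $n$, Theorem 3.5 gives $S=\Omega(\epsilon^{-n/(2n+82)})$. □

### 4.1. Adaptive Refinement

Algorithm 1 of [6] maintains a triangulation for each nonlinearity. On each triangle it relaxes the function by its linear interpolant, widened by the maximal over- and underestimation. After solving the MIP, it bisects the longest edge of each selected triangle on which the solution violates the function by more than a tolerance $\eta$. It stops when there is no such triangle.

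**Corollary 4.2.** *Apply this algorithm to the products of (P), with fixed initial triangulations and tolerance $\eta$. It solves $O(1/\eta)$ MIPs, each with $O(1/\eta)$ variables and constraints. Every branch-and-cut proof of optimality for the last MIP that uses the rules of Definition 2.2 has size $\Omega(\eta^{-c_0n^{1/3}})$. If its rank is $O(\eta^{-1/4})$, its size is $\Omega(\eta^{-n/164})$.*

*Proof.* On a triangle of diameter $d$, the relaxation of a product has error $O(d^2)$. Bisection at most halves the diameter. Hence all generated triangles have diameter $\Omega(\sqrt\eta)$. By [18], their angles are at least half the smallest initial angle. So each has area $\Omega(\eta)$, which bounds the number of iterations and the size of the MIPs.

If a triangle meets a given line, shrink it about a common point to diameter $\Theta(\sqrt\eta)$. The shrunken triangles have disjoint interiors and area $\Omega(\eta)$, and they lie in a strip of area $O(\sqrt\eta)$. Thus the resolution is $O(\eta^{-1/2})$.

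By the stopping rule and (1), the last MIP has optimal value at least $-C\eta$. A proof of its optimality therefore gives an $\epsilon$-proof with $\epsilon=2C\eta$, and Corollary 4.1 applies. □

### 4.2. Logarithmic Models

The doubly discretized model D-NMDT of [4] expands both factors of a product into $L$ binary digits. It has $2L$ binary variables, $O(L)$ variables and constraints in total, resolution at most $2^L$, and error $O(4^{-L})$.

**Corollary 4.3.** *Relax each product of (P) by its own D-NMDT model of depth $L$. The resulting MIP has $O(L)$ variables and constraints, but every proof of optimality that uses the rules of Definition 2.2 has size $\Omega(4^{c_0n^{1/3}L})$. Among the proofs of rank at most $2^{L/2}$, the smallest has size between $\Omega(4^{nL/164})$ and $O(4^{kL})$.*

*Proof.* By (1), the optimal value exceeds $-\epsilon$ for $\epsilon=C4^{-L}$. So Corollary 4.1 gives the lower bounds. Branching on all $2kL$ binary variables gives the upper bound. □

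Since $k=18n-8$, the exponent of $1/\epsilon$ at moderate rank is of order exactly $k$. On this program, such cuts and general disjunctions can improve the exponent of complete enumeration by at most an absolute constant factor.

## 5. Conclusion

Splitting an MINLP into low-dimensional nonlinearities keeps its MIP relaxations small. For separate second-order relaxations, we have shown that branch-and-cut can still need a number of steps whose exponent in $1/\epsilon$ grows with the number of nonlinearities. No choice of breakpoints or model within this class prevents this, and neither does any choice of disjunctions or cuts covered by Definition 2.2.

The results are worst-case statements, and (P) is highly degenerate, since all its feasible points are optimal. They do not cover branching on continuous variables or reformulations that couple several products. For example, introducing variables for the triple products and multiplying the constraints accordingly turns $f=0$ into a linear consequence.

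Two questions remain open. The first is whether the exponent is linear in $k$ for arbitrary rank, where we obtain only $k^{1/3}$. The second concerns resolutions of order $1/\epsilon$ and above, for which our bounds are void. We do not know whether refining far beyond the required accuracy can make the MIP easier to solve.
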